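# A Short Proof of the High-dimensional Limit Theorem for Constrained Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Fonseca, Hou, and Namkoong compare the C-Learner with the direct plug-in, AIPW, and TMLE in a Gaussian regression model whose dimension is proportional to the sample size. We give a shorter proof of their main theorem under the same assumptions, for all three regression regimes and both overlap regimes. The main difficulty is that each fold trains one outcome model and evaluates the other. We remove it by randomly rotating the rows of each fold in a way that changes neither fit. The limiting variance can then be computed as if the fitted coefficients were deterministic. The proof needs no asymptotic expansion, leave-one-out bound, or imported risk formula. Its only nonelementary inputs are the Marchenko–Pastur and Bai–Yin laws.

## 1 Introduction

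Debiasing methods correct the first-order error that a fitted outcome model passes on to a plug-in estimate. Classical asymptotics assigns them all the same limit, so telling them apart requires a regime in which the regression error persists. Cai, Fonseca, Hou, and Namkoong [4] study such a regime for their *C-Learner*, which fits the outcome model under the constraint that the estimated correction vanishes. With sufficient overlap, they show that it has strictly smaller asymptotic variance than augmented inverse propensity weighting (AIPW) and targeted maximum likelihood estimation (TMLE). As overlap deteriorates, it keeps the root-$n$ rate that the other two lose.

Their proof expands the cross-fitted estimator and bounds the remainders. It separates the folds by deleting one row from each, proving that the fits barely move, and conditioning in two stages. The regression constants come from separate arguments for least squares, interpolation, and ridge, each built on a published risk theorem.

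We show that the folds can be separated without changing the fits at all. A penalized least-squares fit sees its training data only through a Gram matrix, which is invariant under rotations of the rows. A random rotation therefore supplies fresh randomness for evaluating the *other* fit. This reduces the central limit theorem to computing one Frobenius norm. The remaining steps also shorten: an exact identity replaces the expansion, one spectral calculation gives the constants in all three regimes, and the variance comparison is a one-line inequality.

**Related work.** The theorem is due to Cai et al. [4], and theirs is the only earlier proof we know. We keep several of their ideas: writing each estimator as the plug-in plus a multiple of the correction, projecting out the unpenalized covariates, controlling the weights by Chebyshev's inequality, and evaluating the C-Learner's multiplier through Gaussian bilinear forms. We prove everything we use from these steps.

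Yadlowsky [15] gives single-split variances in a related model. Jiang et al. [10] prove a cross-fitted AIPW limit theorem with estimated propensities, using leave-one-out arguments among other tools. Fava [8] obtains cross-fitting limit theorems under stability and locality conditions. Pintelas [13] studies cross-validated prediction error in the proportional regime, and uses rotations of the covariate space to compute a two-fold covariance.

The row rotation is borrowed from exact multivariate testing. Läuter, Glimm, and Kropf [12] exploit the fact that scores whose coefficients depend only on a Gram matrix remain left-spherical, and Langsrud's rotation tests [11] rest on the same invariance. Expressing a regression prediction through weights is standard [3, 14]. The regression risks are known [2, 5, 6, 9], and our derivation of them follows the symmetry arguments of Dicker [5] and El Karoui et al. [7].

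## 2 Background

We recall the setting of [4]. For each $n$, there are $2n$ i.i.d. units with covariates $X=(X_0,X_n)$, known propensity $\pi\in(0,1]$, observation indicator $A$, and outcome $Y=AY(1)$, where

$$
\begin{gathered}
X_n\sim N(0,I_d)\ \text{independent of }(X_0,\pi),\qquad A\mid X,\pi\sim\mathrm{Bernoulli}(\pi),\\
Y(1)=X_0^\top\alpha^\star+X_n^\top\beta^\star+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2)\ \text{independent of }(X,\pi,A).
\end{gathered}
$$

The law of $X_0\in\mathbb R^q$, whose first coordinate is $1$, is fixed, as are $\alpha^\star$ and $\sigma>0$. The quantities $\pi$, $d$, and $\beta^\star$ vary with $n$ so that

$$
P[\pi]\to p\in(0,1),\qquad \frac{d}{nP[\pi]}\to\gamma\in(0,\infty),\qquad \|\beta^\star\|\to\sigma_\star<\infty .
$$

Here $P[\cdot]$ denotes expectation. The target is $\psi=P[Y(1)]$.

**Estimators.** Divide the units into two folds of size $n$, with empirical means $\hat P_1,\hat P_2$. Throughout, $k$ denotes the training fold and $j=3-k$ the other fold. For $\mu(X)=X_0^\top\alpha+X_n^\top\beta$, let

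$$
L_k(\alpha,\beta)=\hat P_k[A(Y-\mu(X))^2]+\lambda\|\beta\|^2 .
$$

Let $\hat\mu_k$, with coefficients $(\hat\alpha_k,\hat\beta_k)$, minimize $L_k$, with ties broken by the smallest $\|\beta\|$. Define

$$
\Delta_k=\hat P_j\Big[\frac A\pi(Y-\hat\mu_k)\Big],\qquad \hat\psi_k(s)=\hat P_j[\hat\mu_k]+s\Delta_k .
$$

- The direct method (DM) is $\hat\psi_k(0)$, and AIPW is $\hat\psi_k(1)$.
- TMLE is $\hat P_j[\mu]$ for $\mu=\hat\mu_k+\zeta/\pi$, with $\zeta$ chosen so that $\hat P_j[(A/\pi)(Y-\mu)]=0$.
- The C-Learner (CL) is $\hat P_j[\mu]$ for the linear $\mu$ that minimizes $L_k$ subject to this same equation, with the same tie-breaking rule.

Dropping the index $k$ denotes the cross-fitted average over $k=1,2$.

## 3 High-dimensional Asymptotics

### 3.1 Limit Theorem for the Cross-fitted Estimators

Overlap is measured by $\kappa_n=P[1/\pi]$.

**Assumption 1 (Overlap and moments).** We have $\kappa_n\to\kappa\in[1,\infty]$, $P[\|X_0\|^4]<\infty$, and

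$$
\kappa_n=o(n),\quad P[\|X_0\|^2/\pi]=O(\kappa_n),\quad P[\pi^{-3}]=o(n\kappa_n^2),\quad P[\pi X_0X_0^\top]\to\Sigma\succ0 .
$$

Put $\sigma_X^2=P[X_0]^\top\Sigma^{-1}P[X_0]$ and $t=\lim\lambda/P[\pi]$. Let $F_\gamma$ be the Marchenko–Pastur law. It has mass $(1-1/\gamma)_+$ at zero, and for $t>0$,

$$
m(t)=\int\frac{dF_\gamma(x)}{x+t}=\frac{\sqrt{(t+1-\gamma)^2+4\gamma t}-(t+1-\gamma)}{2\gamma t}.
$$

| Regime | $\sigma^2_{\rm fit}$ | $\sigma^2_{\rm res}$ | $\mathsf{adj}$ |
|---|---|---|---|
| Least squares: $\lambda=0$, $\gamma<1$ | $\frac{\sigma^2\gamma}{1-\gamma}$ | $\frac{\sigma^2}{1-\gamma}$ | $1/\gamma$ |
| Interpolation: $\lambda=0$, $\gamma>1$ | $\frac{\sigma_\star^2(\gamma-1)}{\gamma^2}+\frac{\sigma^2}{\gamma-1}$ | $\gamma\sigma^2_{\rm fit}$ | $1$ |
| Ridge: $t>0$, $\gamma>0$ | $\sigma_\star^2t^2(-m'-m^2)+\sigma^2\gamma(m+tm')$ | $\sigma^2+\sigma^2_{\rm fit}+\sigma_\star^2t^2m^2$ | $1+\frac1{\gamma m}$ |

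*Table 1: The constants of [4], with $m$ and $m'$ evaluated at $t$.*

With $V_0=\operatorname{Var}(X_0^\top\alpha^\star)$, define

$$
\begin{aligned}
V_{\rm DM}&=V_0+\sigma^2+\sigma_\star^2+(\sigma_X^2-1)\sigma^2_{\rm res}+2\sigma^2_{\rm fit},\\
V_n(s)&=V_{\rm DM}-2s\{1+(1-s)\sigma_X^2\}\sigma^2_{\rm fit}+s^2(\kappa_n-\sigma_X^2)\sigma^2_{\rm res}.
\end{aligned}
$$

When $\kappa<\infty$, write $V(s)=\lim V_n(s)$.

**Theorem 1 (Cai et al. [4]).** *In the model of Section 2, under Assumption 1, the following hold in each regime of Table 1.*

*(a) (Sufficient overlap.) If $\kappa<\infty$, then $\sqrt{2n}(\hat\psi_\bullet-\psi)\Rightarrow N(0,V_\bullet)$ for each of the four estimators, where*

$$
V_{\rm AIPW}=V_{\rm TMLE}=V(1),\qquad V_{\rm CL}=V\Big(\frac{1+\sigma_X^2\mathsf{adj}}{\kappa+\sigma_X^2\mathsf{adj}}\Big)<V(1).
$$

*(b) (Deteriorating overlap.) If $\kappa=\infty$, then*

$$
\begin{aligned}
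\sqrt{2n/\kappa_n}\,(\hat\psi_{\rm AIPW}-\psi)&\Rightarrow N(0,\sigma^2_{\rm res}),&\hat\psi_{\rm TMLE}-\hat\psi_{\rm AIPW}&=o_P\big(\sqrt{\kappa_n/n}\big),\\
\sqrt{2n}\,(\hat\psi_{\rm DM}-\psi)&\Rightarrow N(0,V_{\rm DM}),&\hat\psi_{\rm CL}-\hat\psi_{\rm DM}&=o_P(n^{-1/2}).
\end{aligned}
$$

*In particular, neither AIPW nor TMLE is root-$n$ consistent.*

### 3.2 Main Ideas and Proof Outline

Let $\mathcal A$ be the sigma-field generated by $(X_0,\pi,A)$ in both folds. Let $W_k$ be the $n\times(d+1)$ matrix with rows $(X_n^\top,\varepsilon/\sigma)$ from fold $k$. Given $\mathcal A$, the matrices $W_1,W_2$ are independent with i.i.d. standard Gaussian entries. Set

$$
\theta(\beta)=(\beta^\star-\beta,\ \sigma)\in\mathbb R^{d+1},\qquad \theta_0=\theta(0),\qquad \theta_k=\theta(\hat\beta_k).
$$

The next objects are $\mathcal A$-measurable. On fold $k$, let $w_k\in\mathbb R^n$ have entries $A/\pi$, let $D_k\in\mathbb R^{n\times q}$ have rows $AX_0^\top$, and put $\hat\Sigma_k=D_k^\top D_k/n$. The weights

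$$
a_k=D_k\hat\Sigma_k^{-1}\hat P_j[X_0],\qquad b_k=D_k\hat\Sigma_k^{-1}\hat P_j[AX_0/\pi]
$$

reproduce, on fold $k$, the plain and the inverse-weighted mean of $X_0$ on fold $j$. Let $Q_k$ be the orthogonal projection onto the vectors in $\mathbb R^n$ that vanish on unobserved units and are orthogonal to the columns of $D_k$. Its rank is $N_k=n\hat P_k[A]-q$. Since $X_0$ contains an intercept,

$$
Q_k\mathbf 1=Q_ka_k=Q_kb_k=0. \tag{1}
$$

Limits of random quantities written with $\to$ are in probability. Chebyshev's inequality gives $\hat\Sigma_k\to\Sigma$ and $d/N_k\to\gamma$. We therefore work on the $\mathcal A$-measurable event, of probability tending to one, where in both folds $\hat\Sigma_k$ is invertible, $N_k\ge1$, and, if $\lambda=0$, $N_k-d$ has the sign of $1-\gamma$.

The first lemma is an identity. Write $\langle C,W\rangle=\operatorname{tr}(C^\top W)$ and $M_n=(2n)^{-1/2}\sum_{i=1}^{2n}(X_{i,0}^\top\alpha^\star-\psi)$.

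**Lemma 1 (Exact representation).** *The coefficient $\hat\beta_k$ is the minimum-norm minimizer of $\|Q_kW_k\theta(\beta)\|^2+n\lambda\|\beta\|^2$. For every $s$,*

$$
\begin{gathered}
\sqrt{2n}(\hat\psi(s)-\psi)=M_n+\frac{\langle C_1,W_1\rangle+\langle C_2,W_2\rangle}{\sqrt{2n}},\\
C_k=\mathbf 1\theta_0^\top+(a_k-sb_k)\theta_k^\top+(sw_k-\mathbf 1)\theta_j^\top .
\end{gathered}
$$

If $C_1,C_2$ were deterministic, the numerator would be Gaussian with variance $\|C\|^2:=\|C_1\|_F^2+\|C_2\|_F^2$. In fact each depends on both folds. However, fold $k$ is fitted from $Q_kW_k$ alone, and by (1) this part of $W_k$ is paired only with the other fold's fit:

$$
Q_kC_k=s\,Q_kw_k\,\theta_j^\top. \tag{2}
$$

Rotating within the range of $Q_k$ then shows that the naive variance is correct.

**Lemma 2 (Rotation).** *Fix $s$. The data can be generated together with a variable $Z_n\sim N(0,1)$, independent of $\mathcal A$, so that*

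$$
\langle C_1,W_1\rangle+\langle C_2,W_2\rangle=\|C\|\,(Z_n+o_P(1)).
$$

Computing $\|C\|$ requires only a few inner products.

**Lemma 3 (Inner products).** *The weights satisfy $\mathbf 1^\top a_k=n$ and*

$$
\frac{\mathbf 1^\top w_k}n\to1,\quad \frac{\|a_k\|^2}n\to\sigma_X^2,\quad \frac{a_k^\top w_k}n\to\sigma_X^2,\quad \frac{\|a_k-b_k\|^2}n\to0,\quad \frac{\|w_k\|^2}{n\kappa_n}\to1. \tag{3}
$$

*Moreover, $0<\sigma^2_{\rm fit}<\sigma^2_{\rm res}$, and*

$$
\|\theta_k\|^2\to\sigma^2_{\rm res},\qquad \theta_1^\top\theta_2\to\sigma^2_{\rm res}-\sigma^2_{\rm fit},\qquad \theta_0^\top(\theta_1-\theta_2)\to0. \tag{4}
$$

Finally, TMLE and the C-Learner each use a data-dependent value of $s$.

**Lemma 4 (Multipliers).** *We have $\Delta_k=O_P(\sqrt{\kappa_n/n})$. The TMLE and C-Learner estimates trained on fold $k$ equal $\hat\psi_k(\hat s_{k,\rm TMLE})$ and $\hat\psi_k(\hat s_{k,\rm CL})$, where*

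$$
\hat s_{k,\rm TMLE}\to1,\qquad \hat s_{k,\rm CL}=\frac{1+\sigma_X^2\mathsf{adj}}{\kappa_n+\sigma_X^2\mathsf{adj}}\,(1+o_P(1)).
$$

Appendix A proves the four lemmas and deduces Theorem 1.

## 4 Discussion

The proof separates the source of normality from the properties of the learner. Lemma 2 uses only that $\hat\beta_k$ is a function of $\mathcal A$ and the Gram matrix $W_k^\top Q_kW_k$. The identity in Lemma 1 uses only that $\alpha$ is fitted by unpenalized least squares. The limit theorem for $\hat\psi(s)$ therefore extends to any penalty on $\beta$, convex or not, provided ties are broken by a measurable function of the Gram matrix and limits of the form (4) hold. No stability of the fit is needed.

The comparison with AIPW also needs little about the C-Learner. Inequality (12) below shows that every multiplier in $(1/\kappa,1)$ improves on AIPW.

The argument does rely on the Gaussian design and on its independence from the propensity. It does not address propensities that depend on the high-dimensional covariates, as in [10].

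## Appendix A Proof of Theorem 1

### A.1 Proof of Lemma 1

Let $H$ be the projection onto the column space of $D_k$, so that $H+Q_k$ is the diagonal matrix of observation indicators. Write $\theta=\theta(\beta)$ and replace the variable $\alpha$ by

$$
z=D_k(\alpha-\alpha^\star)-HW_k\theta .
$$

For each $\beta$, this is a bijection onto the column space of $D_k$.

The residual $Y(1)-\mu(X)$ of any unit equals $(X_n^\top,\varepsilon/\sigma)\theta-X_0^\top(\alpha-\alpha^\star)$. The observed residuals on fold $k$ therefore form the vector $Q_kW_k\theta-z$, and

$$
nL_k=\|Q_kW_k\theta\|^2+\|z\|^2+n\lambda\|\beta\|^2. \tag{5}
$$

The unconstrained fit thus has $z=0$, which proves the first claim.

Since $D_k^\top a_k=n\hat P_j[X_0]$ and $Ha_k=a_k$, we have $n\hat P_j[X_0]^\top(\alpha-\alpha^\star)=a_k^\top(z+W_k\theta)$. The same holds with $b_k$ and $\hat P_j[AX_0/\pi]$. Hence

$$
\begin{aligned}
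n\hat P_j[Y(1)-\mu]&=u_k^\top\theta-a_k^\top z,&\qquad u_k&:=W_j^\top\mathbf 1-W_k^\top a_k,\\
n\hat P_j[(A/\pi)(Y-\mu)]&=v_k^\top\theta-b_k^\top z,&v_k&:=W_j^\top w_j-W_k^\top b_k .
\end{aligned} \tag{6}
$$

Taking $z=0$ and $\theta=\theta_k$ gives

$$
n\hat\psi_k(s)=n\hat P_j[X_0^\top\alpha^\star]+\mathbf 1^\top W_j\theta_0-u_k^\top\theta_k+s\,v_k^\top\theta_k .
$$

Sum over $k$ and collect the terms in $W_1$ and $W_2$. ∎

### A.2 Proof of Lemma 2

Given $\mathcal A$, independently draw standard Gaussian matrices $\widetilde W_1,\widetilde W_2$ and rotations $O_1,O_2$, with $O_k$ uniform among the orthogonal maps of $\mathbb R^n$ that fix $\ker Q_k$ pointwise. Setting $W_k=O_k\widetilde W_k$ gives the data their correct law.

The objective in Lemma 1 does not depend on $O_k$. So $\theta_1,\theta_2,C_1,C_2$ are measurable with respect to $\mathcal F=\sigma(\mathcal A,Q_1\widetilde W_1,Q_2\widetilde W_2)$.

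The vector $O_k^\top Q_kw_k$ is uniform on a sphere in the range of $Q_k$. By adjoining an independent radius, we can write it as $\|Q_kw_k\|\,g_k/\|g_k\|$, where, given $\mathcal A$, $g_k\sim N(0,Q_k)$ and $g_1,g_2,\widetilde W_1,\widetilde W_2$ are independent. Put $y_k=Q_k\widetilde W_k\theta_j/\|\theta_j\|$, which is $\mathcal F$-measurable. By (2),

$$
\langle C_k,W_k\rangle=\big\langle(I-Q_k)C_k,\widetilde W_k\big\rangle+s\,\|Q_kw_k\|\,\|\theta_j\|\,\frac{g_k^\top y_k}{\|y_k\|}\cdot\frac{\|y_k\|}{\|g_k\|}.
$$

Given $\mathcal A$, the vector $\theta_j$ is independent of $\widetilde W_k$. Thus $\|y_k\|^2$, like $\|g_k\|^2$, is $\chi^2_{N_k}$, and $\|y_k\|/\|g_k\|\to1$.

Replace this ratio by one. Given $\mathcal F$, the four resulting terms for $k=1,2$ are independent centered Gaussians, with variances

$$
\|(I-Q_k)C_k\|_F^2\qquad\text{and}\qquad s^2\|Q_kw_k\|^2\|\theta_j\|^2=\|Q_kC_k\|_F^2 .
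$$

The replacement therefore costs $o_P(\|C\|)$. The variances add up to $\|C\|^2$, so the four terms sum to $\|C\|Z_n$ with $Z_n$ standard normal and independent of $\mathcal F$. ∎

### A.3 Proof of Lemma 3

**The weights.** Chebyshev's inequality gives

$$
\hat P_k[X_0]\to P[X_0],\quad \hat P_k\Big[\frac A\pi X_0\Big]\to P[X_0],\quad \frac{\hat P_k[A/\pi^2]}{\kappa_n}\to1,\quad \frac{\hat P_k[1/\pi]}{\kappa_n}\to1. \tag{7}
$$

Indeed, each average has the stated mean. The first two have variances $O(1/n)$ and $O(\kappa_n/n)$, and the last two have variance at most $P[\pi^{-3}]/(n\kappa_n^2)$.

Now $D_k^\top w_k/n=\hat P_k[AX_0/\pi]$, and $D_k^\top\mathbf 1/n$ is the first column of $\hat\Sigma_k$. Substituting the definitions of $a_k,b_k$ gives $\mathbf 1^\top a_k=n$ and (3).

**Spectral averages.** Express $Q_kW_k$ in an $\mathcal A$-measurable orthonormal basis of the range of $Q_k$, and call the result $[G,e]$, with $e$ the last column. Given $\mathcal A$, this is an $N_k\times(d+1)$ standard Gaussian matrix. Put $S=G^\top G/N_k$ and $t_n=n\lambda/N_k\to t$.

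We use two published facts about such matrices when $d/N_k\to\gamma$ [1, Theorems 3.6 and 5.11]:

- The empirical spectral distribution of $S$ converges weakly to $F_\gamma$, in probability.
- If $\gamma\ne1$, the smallest nonzero eigenvalue of $S$ converges in probability to $(1-\sqrt\gamma)^2$.

They extend to our random $N_k$ by conditioning on $\mathcal A$ and passing to subsequences.

For $x>0$, let $\varphi_t(x)=t/(x+t)$ and $h_t(x)=x/(x+t)^2$, and set $\varphi_t(0)=1$, $h_t(0)=0$. Let $f_t$ be any of $\varphi_t$, $\varphi_t^2$, $h_t$, or, outside the interpolation regime, $1/(x+t)$. Then

$$
\|f_{t_n}(S)\|_{\rm op}=O_P(1),\qquad \frac1d\operatorname{tr}f_{t_n}(S)\to\int f_t, \tag{8}
$$

where all integrals are against $F_\gamma$. For $t>0$, this holds because $f_{t_n}$ converges uniformly to the bounded continuous function $f_t$. For $t=0$, we have $t_n=0$. With probability tending to one, the spectrum then lies in a fixed set $[c,\infty)$ if $\gamma<1$, or $\{0\}\cup[c,\infty)$ if $\gamma>1$, with $c>0$. On that set $f_0$ is bounded and continuous.

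All three rows of Table 1 are instances of

$$
\sigma^2_{\rm res}=\sigma^2+\sigma_\star^2\int\varphi_t^2+\sigma^2\gamma\int h_t,\qquad \sigma^2_{\rm res}-\sigma^2_{\rm fit}=\sigma^2+\sigma_\star^2\Big(\int\varphi_t\Big)^2. \tag{9}
$$

For $t>0$, the integrals of $\varphi_t,\varphi_t^2,h_t$ are $tm$, $-t^2m'$, and $(tm)'$. For $t=0$, the first two equal $(1-1/\gamma)_+$, and monotone convergence gives

$$
\gamma\int h_0=\lim_{t\downarrow0}\gamma\,(tm)'=\frac12\Big(\frac{1+\gamma}{|1-\gamma|}-1\Big)=\frac{\min(\gamma,1)}{|1-\gamma|}.
$$

These evaluations also give $\gamma\int(x+t)^{-1}=1/(\mathsf{adj}-1)$ outside interpolation. Since $\int h_t>0$, Jensen's inequality and (9) give $0<\sigma^2_{\rm fit}<\sigma^2_{\rm res}$.

**The coefficients.** If $(u_i,v_i)$, $i\le d$, are i.i.d. centered Gaussian pairs and $R$ is a fixed symmetric matrix, diagonalizing $R$ shows that

$$
\mathbb E[u^\top Rv]=\mathbb E[u_1v_1]\operatorname{tr}R,\qquad \operatorname{Var}(u^\top Rv)\le2\,\mathbb E[u_1^2]\,\mathbb E[v_1^2]\,\|R\|_F^2. \tag{10}
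$$

By Lemma 1, $\hat\beta_k=(S+t_nI)^+(S\beta^\star+\sigma G^\top e/N_k)$, where $+$ denotes the pseudoinverse. Thus

$$
\beta^\star-\hat\beta_k=B\beta^\star+\xi,\qquad B=\varphi_{t_n}(S),\qquad \xi\mid\mathcal A,G\sim N\big(0,\sigma^2h_{t_n}(S)/N_k\big).
$$

Write $\beta^\star=\|\beta^\star\|\nu$ with $\nu$ a unit vector. The law of $S$ is invariant under orthogonal conjugation. Hence $\nu^\top f(S)\nu$ has the law of $g^\top f(S)g/\|g\|^2$ for an independent $g\sim N(0,I_d)$. By (8) and (10),

$$
\nu^\top B\nu\to\int\varphi_t,\qquad \|B\nu\|^2\to\int\varphi_t^2,\qquad \|\xi\|^2\to\sigma^2\gamma\int h_t .
$$

The cross terms $\nu^\top\xi$ and $(B\nu)^\top\xi$ are conditionally centered with variance $O_P(1/n)$. Therefore $\|\theta_k\|^2\to\sigma^2_{\rm res}$ and $\nu^\top(\beta^\star-\hat\beta_k)\to\sigma_\star\int\varphi_t$. The latter limit is the same in both folds, so $\theta_0^\top(\theta_1-\theta_2)\to0$.

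Replacing $G$ by $GU$, with $U$ orthogonal and $U\nu=\nu$, turns $\hat\beta_k$ into $U^\top\hat\beta_k$. Given $\mathcal A$, the components of $\hat\beta_1,\hat\beta_2$ in $\nu^\perp$ are therefore spherically symmetric. They are also independent and have norms $O_P(1)$, so their inner product is $O_P(d^{-1/2})$. Hence $\theta_1^\top\theta_2\to\sigma^2+\sigma_\star^2(\int\varphi_t)^2$, and (9) completes the proof of (4). ∎

### A.4 Proof of Lemma 4

**The correction.** Condition on $\mathcal A$ and $Q_kW_k$, which fixes $G$ and $\theta_k$. By (1), the coordinate pairs $(u_{k,i},v_{k,i})$ of the vectors in (6) are then i.i.d. centered Gaussians. By (3), their conditional moments satisfy

$$
\begin{aligned}
\mathbb E[u_{k,i}^2]&=n+\|a_k\|^2=O_P(n),\\
\mathbb E[u_{k,i}v_{k,i}]&=\mathbf 1^\top w_j+a_k^\top b_k=n(1+\sigma_X^2)(1+o_P(1)),\\
\mathbb E[v_{k,i}^2]&=\|w_j\|^2+\|b_k\|^2=n(\kappa_n+\sigma_X^2)(1+o_P(1)).
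\end{aligned}
$$

In particular, $n\Delta_k=v_k^\top\theta_k=O_P(\sqrt{n\kappa_n})$.

**TMLE.** Its defining equation gives $\zeta=\Delta_k/\hat P_j[A/\pi^2]$. So $\hat s_{k,\rm TMLE}=\hat P_j[1/\pi]/\hat P_j[A/\pi^2]$, which tends to one by (7).

**The C-Learner.** Write $\beta=\hat\beta_k+\delta$ and $K=G^\top G+n\lambda I$, and let $u,v$ consist of the first $d$ coordinates of $u_k,v_k$. By (5) and (6), the constrained problem is

$$
\text{minimize}\quad\|z\|^2+\delta^\top K\delta\qquad\text{subject to}\quad b_k^\top z+v^\top\delta=n\Delta_k,
$$

and its solution changes the plug-in by $(a_k^\top z+u^\top\delta)/n$.

Outside interpolation, $K$ is almost surely invertible, and the solution is a multiple of $(b_k,K^{-1}v)$. Put $\tau=1/\operatorname{tr}K^{-1}$ and $R=\tau K^{-1}$.

Under interpolation, let $\Pi$ project onto $\ker G$. Almost surely $\Pi v\ne0$, so the minimum is zero, attained only with $z=0$ and $\delta\in\ker G$. Since $\hat\beta_k\perp\ker G$, the tie-breaking rule selects the shortest feasible such $\delta$, which is a multiple of $\Pi v$. Put $\tau=0$ and $R=\Pi/(d-N_k)$.

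In both cases $(z,\delta)$ is a multiple of $(\tau b_k,Rv)$. The constraint determines the multiple, giving

$$
\hat s_{k,\rm CL}=\frac{\tau\,a_k^\top b_k+u^\top Rv}{\tau\,\|b_k\|^2+v^\top Rv}.
$$

Here $R\succeq0$ and $\operatorname{tr}R=1$. Also $\tau\to\mathsf{adj}-1$ and $\|R\|_F^2\le\|R\|_{\rm op}=O_P(1/n)$, directly under interpolation and by (8) otherwise. Apply (10) with the moments above. Since $\kappa_n=o(n)$,

$$
u^\top Rv/n\to1+\sigma_X^2,\qquad v^\top Rv/n=(\kappa_n+\sigma_X^2)(1+o_P(1)).
$$

By (3), both $\tau a_k^\top b_k/n$ and $\tau\|b_k\|^2/n$ tend to $(\mathsf{adj}-1)\sigma_X^2$. This proves the lemma. ∎

### A.5 Limiting variances and comparison

Fix $s$ and regroup $C_k$ as

$$
\begin{aligned}
C_k={}&\mathbf 1\{\theta_0+(1-s)(\theta_k-\theta_j)\}^\top+(a_k-\mathbf 1)\{(1-s)\theta_k+s\theta_j\}^\top\\
&+s(w_k-a_k)\theta_j^\top+s(a_k-b_k)\theta_k^\top .
\end{aligned}
$$

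By Lemma 3, the last term has Frobenius norm $o_P(\sqrt n)$. The vectors $\mathbf 1$, $a_k-\mathbf 1$, and $w_k-a_k$ have pairwise inner products $o_P(n)$. Their squared norms, divided by $n$, are $1$, $\sigma_X^2-1+o_P(1)$, and $\kappa_n-\sigma_X^2+o_P(\kappa_n)$. Together with (4), this gives

$$
\begin{aligned}
\frac{\|C_k\|_F^2}n={}&\{\sigma^2+\sigma_\star^2+2(1-s)^2\sigma^2_{\rm fit}\}+(\sigma_X^2-1)\{\sigma^2_{\rm res}-2s(1-s)\sigma^2_{\rm fit}\}\\
&+s^2(\kappa_n-\sigma_X^2)\sigma^2_{\rm res}+o_P(1+s^2\kappa_n)\\
={}&V_n(s)-V_0+o_P(1+s^2\kappa_n).
\end{aligned}
$$

Lemmas 1 and 2 now yield

$$
\sqrt{2n}(\hat\psi(s)-\psi)=M_n+\big\{V_n(s)-V_0+o_P(1+s^2\kappa_n)\big\}^{1/2}(Z_n+o_P(1)). \tag{11}
$$

The variable $M_n$ is $\mathcal A$-measurable, hence independent of $Z_n$, and $M_n\Rightarrow N(0,V_0)$ by the classical central limit theorem.

**Part (a): sufficient overlap.** If $\kappa<\infty$, then (11) converges to $N(0,V(s))$ for every fixed $s$. By Lemma 4, replacing the TMLE and C-Learner multipliers by their limits changes the estimates by $o_P(n^{-1/2})$. This proves the four limit laws.

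Jensen's inequality gives $\kappa\ge1/p>1$, so the C-Learner's limiting multiplier lies in $(1/\kappa,1)$. Also $\kappa-\sigma_X^2\ge0$, being the limit of $\|w_k-a_k\|^2/n$. For any $s\in(1/\kappa,1)$ we have $(1+s)\sigma^2_{\rm res}\ge2s\sigma^2_{\rm fit}$, and hence

$$
\begin{aligned}
V(1)-V(s)&=(1-s)\big\{2(s\sigma_X^2-1)\sigma^2_{\rm fit}+(1+s)(\kappa-\sigma_X^2)\sigma^2_{\rm res}\big\}\\
&\ge2(1-s)(s\kappa-1)\sigma^2_{\rm fit}>0 .
\end{aligned} \tag{12}
$$

Thus $V_{\rm CL}<V(1)$.

**Part (b): deteriorating overlap.** Let $\kappa=\infty$. Taking $s=0$ in (11) gives the limit of the direct method. Taking $s=1$ and dividing by $\sqrt{\kappa_n}$ gives that of AIPW, because $V_n(1)/\kappa_n\to\sigma^2_{\rm res}$. By Lemma 4,

$$
\begin{aligned}
\hat\psi_{\rm CL}-\hat\psi_{\rm DM}&=\tfrac12\sum_k\hat s_{k,\rm CL}\Delta_k=O_P\big((n\kappa_n)^{-1/2}\big)=o_P(n^{-1/2}),\\
\hat\psi_{\rm TMLE}-\hat\psi_{\rm AIPW}&=\tfrac12\sum_k(\hat s_{k,\rm TMLE}-1)\Delta_k=o_P\big(\sqrt{\kappa_n/n}\big).
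\end{aligned}
$$

Since $\sigma^2_{\rm res}>0$ and $\kappa_n\to\infty$, neither AIPW nor TMLE is root-$n$ consistent. This completes the proof of Theorem 1. ∎
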